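# A Short Proof of Asymptotic Normality for Dependable Semi-Supervised Inference in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled covariates can shorten confidence intervals for the coefficients of a misspecified linear model. Ying, Deng, Ning, Zhao and Zhang (2026) constructed a high-dimensional estimator for this purpose, and their main theorem gives its linear expansion and normal limit. We give a short proof in which one elementary inequality controls all three regularized fits inside the estimator. We also correct the statement. The remainder displayed in their theorem omits a term that is present at the end of their proof, and we show that both conclusions can fail without it. We prove the version that keeps this term, with a remainder of the same or smaller order. The tuning is unchanged except in one heavy-tailed regime, where we need either a larger penalty or a truncated nuisance estimate.

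**Key Words:** Semi-supervised inference, debiased lasso, control variates, node-wise lasso, basic inequality.

## 1 Introduction

### 1.1 Motivation: three regularized fits in one estimator

When a linear model is only an approximation, its coefficients depend on the covariate distribution, so unlabeled data carry information about them. Ying et al. (2026) extract this information by subtracting a fitted control variate from the score of a debiased estimator. Their procedure combines a Dantzig selector, a node-wise lasso, and a lasso whose response and design are both estimated.

Their proof treats the three fits separately. It refers to earlier papers for the first two. The third requires a four-term decomposition, a case distinction and its own restricted eigenvalue lemma.

### 1.2 Our approach: one inequality used three times

The data are $n$ independent copies of $(X,Y)$ and $N$ further independent copies of $X\in\mathbb R^p$. Here $Y=f(X)+\epsilon$, the noise $\epsilon$ is independent of $X$ with variance $\sigma^2$, and $X$, $f(X)$, $\epsilon$ are centered. The target is $v^\top\theta^*$, where $\theta^*$ minimizes $\mathrm E(Y-X^\top\theta)^2$.

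We show that the errors of all three fits satisfy the same quadratic inequality, which is solved by completing a square. For the node-wise lasso, we apply it directly to a row of the estimated precision matrix, so no rate for the residual variances is needed. For the third fit, the triangle inequality handles the estimated design. A three-term identity then gives the expansion.

### 1.3 Our contributions

Theorem 1 proves the expansion and the normal limit, deriving all three estimation rates along the way. Its bounds are uniform over the $p$ regressions in each matrix estimate. The normal limit uses only textbook probability. A restricted eigenvalue theorem is cited only to extend the expansion to sparsity levels at which normality is not claimed.

Proposition 1 shows that the theorem of Ying et al. (2026) is false with the remainder displayed in their main text. Our theorem therefore matches the remainder reached in their Supplement. Remarks 1–3 set out exactly how the statements compare.

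### 1.4 Relevant literature

The estimator, its influence function and its variance are due to Ying et al. (2026), who build on Deng et al. (2024). We know of no other proof of their theorem. Chakrabortty and Cai (2018) and Azriel et al. (2022) treat fixed dimension. Tian et al. (2024) and Zhang et al. (2026) study different high-dimensional estimators. Bloniarz et al. (2016) and Leluc et al. (2021) analyze lasso-fitted control variates by Hölder's inequality, as we do.

Our tools have standard origins. Basic inequalities for the lasso and the Dantzig selector appear in Bickel et al. (2009). The lower bound in Lemma S.1 is a form of restricted strong convexity (Negahban et al. 2012), and checking it entrywise follows van de Geer and Bühlmann (2009). The division of the noise into a coordinatewise part and a prediction part is already in Ying et al. (2026). The node-wise optimality identities come from van de Geer et al. (2014), and our direct treatment of a row resembles the estimator of Liu and Luo (2015). Lemma S.2 is a truncated Chernoff bound in the manner of Fuk and Nagaev (1971). The counterexample exploits a failure of the irrepresentable condition of Zhao and Yu (2006).

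### 1.5 Structure of the paper and notation

**Structure.** Section 2 recalls the estimator, Section 3 states the results, and Section 4 discusses them. Supplements S.1 and S.2 contain the whole proof of Theorem 1. Supplement S.3 gives the counterexample.

**Notation.** We write $P$ for the average over the labeled sample and $\bar P$ for the average over all $n+N$ points. Both samples are halved, up to rounding, and $P_j,\bar P_j$ are the corresponding averages over fold $j=1,2$. Put
$$
r=\sqrt{\frac{\log p}{n}},\qquad \bar r=\sqrt{\frac{\log p}{n+N}},\qquad \pi=\frac N{n+N},\qquad \|g\|_{P_j}=(P_jg^2)^{1/2}.
$$
Let $\Sigma=\mathrm E(XX^\top)$, $\Omega=\Sigma^{-1}$, $\hat\Sigma=P(XX^\top)$ and $\bar\Sigma=\bar P(XX^\top)$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. The $k$th coordinate of $X$ is $X_k$, and $e_k$ is the $k$th basis vector. The symbol $\lesssim$ hides a nonrandom constant, and "whp" means with probability tending to one.

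## 2 Preliminaries

### 2.1 Review of the estimator

Let $\eta=f(X)-X^\top\theta^*$ and $U=Y-X^\top\theta^*=\epsilon+\eta$, so that $\mathrm E(XU)=0$. Given a function $m$, define
$$
Z=Xm(X)-\mathrm E\{Xm(X)\},\qquad F=\mathrm E(ZZ^\top),\qquad B=F^{-1}\mathrm E(ZX^\top U).
$$
Thus $B^\top Z$ is the projection of the score $XU$ on $Z$. Let $\hat m^{-j}$ estimate $m$ from the labeled data outside fold $j$. The three fits are as follows.

1. The Dantzig selector $\hat\theta_D$ minimizes $\|\theta\|_1$ subject to $\|P\{X(Y-X^\top\theta)\}\|_\infty\le\lambda_D$. Write $\hat U=Y-X^\top\hat\theta_D$.

2. The node-wise lasso $\hat\gamma_k$ minimizes $\bar P(X_k-X^\top\gamma)^2+2\lambda_k\|\gamma\|_1$ over vectors whose $k$th entry is zero. Row $k$ of $\hat\Omega$ is $(e_k-\hat\gamma_k)^\top/\hat\tau_k^2$, where $\hat\tau_k^2=\bar P\{X_k(X_k-X^\top\hat\gamma_k)\}$.

3. With $\hat Z^j=X\hat m^{-j}-P_j(X\hat m^{-j})$, the vector $\hat B^j_{\cdot k}$ minimizes $P_j(X_k\hat U-\beta^\top\hat Z^j)^2+\tilde\lambda\|\beta\|_1$. Set $\hat B=(\hat B^1+\hat B^2)/2$.

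Define
$$
D=(P-\bar P)Z,\qquad \hat D=\frac12\sum_{j=1}^2(P_j-\bar P_j)(X\hat m^{-j}).
$$
For fixed $\psi\in\mathbb R$, the estimator and the matrix that determines its variance are
$$
\hat\theta^d_{S,\psi}=\hat\theta_D+\hat\Omega\{P(X\hat U)-\psi\hat B^\top\hat D\},\qquad
\Gamma_\psi=\mathrm E(U^2XX^\top)-\pi(2\psi-\psi^2)B^\top FB.
$$

### 2.2 Two versions of the remainder

In terms of the quantities in Assumption 1 below, Theorem 1 of Ying et al. (2026) displays the remainder
$$
\bar\delta_n=\|v\|_1L_\Omega K_1^2r\left\{L_Bs_\Omega\bar r+s_B^{1/2}L_B(r+c_n)+K_1(s\vee s_B)r\right\}.\tag{1}
$$
Their proof, in their Supplement S.4, ends instead with a quantity of order
$$
\bar\delta_n^{+}=\|v\|_1L_\Omega K_1^2r\left\{(1+L_B)s_\Omega\bar r+(s_B+s_B^{1/2}L_B)(r+c_n)+K_1(s\vee s_B)r\right\}.\tag{2}
$$
The substantive difference is the term $s_Bc_n$.

## 3 Expansion and Normal Limit of the Dependable Estimator

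### 3.1 Motivation

Define the remainder vector $\Delta$ by
$$
\hat\theta^d_{S,\psi}-\theta^*=\Omega\{P(XU)-\psi B^\top D\}+\Delta.\tag{3}
$$
Since $P(X\hat U)=P(XU)-\hat\Sigma(\hat\theta_D-\theta^*)$, we have exactly
$$
\Delta=\Omega(\Sigma-\hat\Sigma)(\hat\theta_D-\theta^*)+(\hat\Omega-\Omega)\{P(X\hat U)-\psi B^\top D\}-\psi\hat\Omega(\hat B^\top\hat D-B^\top D).\tag{4}
$$
There is one term for each fit. By Hölder's inequality, the task reduces to three $\ell_1$ error bounds.

### 3.2 Theory

The following collects the conditions we use from Assumptions 1 and S.1 of Ying et al. (2026).

**Assumption 1.**

- **(A1)** The vector $\Sigma^{-1/2}X$ has bounded sub-Gaussian norm, $\max_k\Sigma_{kk}\lesssim1$, and $\|X\|_\infty\le K_1$. All eigenvalues of $\Sigma$ and $F$ are at least a constant $\kappa^2>0$.
- **(A2)** For a fixed $\delta>0$, $\epsilon$ and $\eta$ have bounded moments of order $2+\delta$, and $\mathrm E\eta^2\le\Phi^2$.
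- **(A3)** The vector $\theta^*$ has $s$ nonzero entries, and $sr^2=O(1)$.
- **(A4)** We have $|m|\lesssim1$ and $\|\hat m^{-j}-m\|_{L_2}=O_p(c_n)$. Each column of $B$ has at most $s_B$ nonzero entries and $\ell_1$ norm at most $L_B$, and $s_BK_1^2(r+c_n)\to0$.
- **(A5)** Each row of $\Omega$ has at most $s_\Omega$ nonzero entries and $\ell_1$ norm at most $L_\Omega$. With $K=K_1L_\Omega$, we have $K^2s_\Omega\bar r\to0$.

The original proof also relies on three conventions, which we make explicit.

- **(C1)** We have $n,p\to\infty$ and $\sigma^2+\Phi^2\asymp1$.
- **(C2)** We have $n\ge C_0s\{1+\log(p/s)\}$ for a large constant $C_0$, as in their restricted eigenvalue lemma (their Lemma S.3). This is automatic in part (ii) below.
- **(C3)** The tuning constants are large relative to those in Assumption 1, including the one in $O_p(c_n)$. We accordingly read that rate as $\|\hat m^{-j}-m\|_{L_2}\lesssim c_n$ whp; see Remark 3.

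Take $\lambda_D\asymp K_1r$ and $\lambda_k\asymp K\bar r$ uniformly in $k$. With a large constant $A$, take
$$
\tilde\lambda=\max\left\{AK_1(r+\omega c_n),\ \frac{t_n}{\sqrt{s_B}}\right\},\qquad
t_n=K_1L_B(r+c_n)+K_1^2r\sqrt{s(\sigma^2+\Phi^2)}.\tag{5}
$$
Here $\omega=1$ if
$$
K_1^4(rc_n)^\delta\to0\quad\text{or}\quad|\hat m^{-1}|+|\hat m^{-2}|\lesssim1,\tag{6}
$$
and $\omega=K_1$ otherwise. For $\omega=1$, (5) is their $\tilde\lambda_{opt}$, the minimizer of $s_B\lambda+t_n^2/\lambda$ over $\lambda\ge AK_1(r+c_n)$. If $s_B=0$, we read (5) as $\tilde\lambda=\infty$, so that $\hat B=B=0$, and we set $s_B\tilde\lambda=0$.

**Theorem 1.** *Under Assumption 1, (C1)–(C3) and the tuning above, the following hold for every nonzero $v\in\mathbb R^p$.*

*(i) We have $v^\top(\hat\theta^d_{S,\psi}-\theta^*)=v^\top\Omega\{P(XU)-\psi B^\top D\}+O_p(\delta_n)$, where*
$$
\delta_n=\|v\|_1L_\Omega r\left\{K_1^2sr+K_1(K_1+L_B)s_\Omega\bar r+s_B\tilde\lambda\right\}\lesssim\bar\delta_n^{+}.
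$$

*(ii) Suppose also that $v^\top\Omega\Gamma_\psi\Omega v\gtrsim\|v\|_2^2$, that $\delta_n/\|v\|_2=o(n^{-1/2})$, and that*
$$
\left(\frac{\|v\|_1L_\Omega K_1}{\|v\|_2}\right)^{2+\delta}\frac{1+\pi L_B^{2+\delta}}{n^{\delta/2}}\to0.\tag{7}
$$
*Then*
$$
\frac{\sqrt n\,v^\top(\hat\theta^d_{S,\psi}-\theta^*)}{(v^\top\Omega\Gamma_\psi\Omega v)^{1/2}}\xrightarrow{d}\mathcal N(0,1).\tag{8}
$$

The next result shows that (2) cannot be replaced by (1).

**Proposition 1.** *There are models with $v=e_1$, $\psi=1$ and $K_1,L_B,L_\Omega$ of constant order that satisfy Assumption 1, (C1)–(C3), (6), (7), the variance lower bound and $\bar\delta_n=o(n^{-1/2})$, but in which the statistic in (8) tends to $-\infty$ in probability.*

**Remark 1** (The displayed remainder). If $\omega=1$ and $L_B\gtrsim1$, then
$$
\delta_n\lesssim\bar\delta_n+\|v\|_1L_\Omega K_1r\,s_Bc_n.
$$
So the theorem holds with (1) itself if, in addition, $s_B^{1/2}\lesssim K_1L_B$ or $c_n\lesssim K_1^2r$.

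**Remark 2** (The tuning). For $s_B\ge1$, condition (6) follows from (A4) whenever $\delta\ge1$ or $K_1$ is bounded. It can also be enforced by truncating $\hat m^{-j}$ at the bound on $m$, which cannot increase its error. When (6) fails, we obtain (2) with a larger penalty, and we do not prove it for the original one. The original argument does not cover this case either: it concentrates squared residuals at rate $r$, which calls for fourth moments.

**Remark 3** (The rate of $\hat m^{-j}$). Suppose only that $\|\hat m^{-j}-m\|_{L_2}/c_n$ is tight. Fix $M$ and take $A$ large in terms of $M$. The proof then gives (i) on the event that both ratios are at most $M$. The error of the normal approximation in (ii) is at most the probability of the complement, plus $o(1)$. Alternatively, multiplying $c_n$ by a factor that diverges slowly enough secures (C3) and preserves every $o(1)$ condition.

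## 4 Discussion

The proof uses very little about each fit: one quadratic inequality and a coordinatewise bound on its noise. The term $s_Bc_n$ arises because $\hat B$ is fitted on the same observations that enter $\hat D$. The lasso can then select control variates whose sample means are unusually large. When $K_1,L_B,L_\Omega$ and $\|v\|_1/\|v\|_2$ are bounded, the requirement $s_B^{1/2}c_n\sqrt{\log p}\to0$ in condition (13) of Ying et al. (2026) should therefore be $s_Bc_n\sqrt{\log p}\to0$. Their variance formula, and the efficiency comparison drawn from it, are unaffected.

# SUPPLEMENT

## S.1 Preliminary Lemmas

Note that (A1) gives $K_1^2\ge\Sigma_{kk}\gtrsim1$ and $L_\Omega\ge\Omega_{kk}\ge1/\Sigma_{kk}\gtrsim1$. Besides classical limit theorems, the proof of Theorem 1 quotes two results.

- *Nemirovski's inequality* (Bühlmann and van de Geer 2011, Lemma 14.24). For the average of $n$ independent copies of $\xi\in\mathbb R^p$, $p\ge3$, we have $\mathrm E\|(P-\mathrm E)\xi\|_\infty^2\le8n^{-1}\log(2p)\,\mathrm E\|\xi\|_\infty^2$.
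- *Restricted eigenvalues* (Rudelson and Zhou 2013, Theorem 1.6 of the arXiv version). Under (A1) and (C2), whp $(u^\top\hat\Sigma u)^{1/2}\ge\kappa\|u_S\|_2/2$ for all $u$ and $S$ with $|S|\le s$ and $\|u_{S^c}\|_1\le\|u_S\|_1$.

**Lemma S.1.** *Let $u\in\mathbb R^p$, $|S|\le d$, $x,t,\rho\ge0$ and $\lambda,\kappa>0$, with $8\rho\sqrt d\le\kappa$. Suppose that*
$$
x^2\le2tx+\frac\lambda2\|u\|_1+\lambda(\|u_S\|_1-\|u_{S^c}\|_1),\tag{S.1}
$$
$$
\kappa\|u_S\|_2\le x+\rho\|u\|_1.\tag{S.2}
$$
*Then $x\le2T$ and $\|u\|_1\le4T^2/\lambda$, where $T=t+\lambda\sqrt d/\kappa$.*

*Proof.* By (S.2), $\|u_S\|_1\le\sqrt d\,x/\kappa+\|u\|_1/8$. The right side of (S.1) equals $2tx+2\lambda\|u_S\|_1-\lambda\|u\|_1/2$. Hence $0\le\lambda\|u\|_1/4\le2Tx-x^2\le T^2$. ∎

If $x^2=u^\top\hat Mu$ and $M\succeq\kappa^2I$, then $\kappa^2\|u\|_2^2\le x^2+\|\hat M-M\|_{\max}\|u\|_1^2$. So (S.2) holds with
$$
\rho=\|\hat M-M\|_{\max}^{1/2}.\tag{S.3}
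$$

**Lemma S.2.** *Consider at most $p^2$ integrable functions $\xi$ of one observation. Suppose that $|\xi|\le G/r+H$, where $G\ge0$ may depend on $\xi$ and $H\ge0$ does not. With probability at least $1-2/p$, all of them satisfy*
$$
|(P-\mathrm E)\xi|\le3r+PH+\mathrm E\{\min(r\xi^2,|\xi|)\,e^G\}.
$$

*Proof.* Put $y=\min(r\xi,G)$. Then $r\xi-rH\le y\le r\xi$, $|y|\le r|\xi|$, and $e^y\le1+y+\min(y^2,|y|)e^G$. By Markov's inequality for $\exp(nPy)$, outside an event of probability $p^{-3}$,
$$
rP\xi-rPH\le Py\le3r^2+\log\mathrm Ee^y\le3r^2+r\mathrm E\xi+r\mathrm E\{\min(r\xi^2,|\xi|)e^G\}.
$$
Take a union bound over all $\pm\xi$. ∎

The lemma applies to $P_j$ with only constants changed, and to $\bar P$ with $\bar r$ in place of $r$. By sub-Gaussianity, (A2) and Hölder's inequality, there is a constant $a>0$ with
$$
\max_k\big\|X_k(1+|U|)\exp(aX_k^2)\big\|_{L_2}\lesssim1.\tag{S.4}
$$
If each $\xi$ satisfies $|\xi|\le|X_k|W$ for some $k$ and a common $W$, we may take
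$$
G=aX_k^2,\qquad H=\min(rW^2/a,\ K_1W).\tag{S.5}
$$
Consequently $\max_\xi|(P-\mathrm E)\xi|\lesssim r$ whp in each of two cases.

- **Case (a):** $|\xi|\lesssim|X_k|(1+|U|)$. Use (S.4), (S.5) and the weak law, which gives $PU^2\lesssim1$ whp because $U^2$ is uniformly integrable.
- **Case (b):** $|\xi|\le1/r$ and $\mathrm E\xi^2\lesssim1$. Use $G=1$ and $H=0$.

Case (a), with $\|X\|_\infty\le K_1$ and $\|\Omega X\|_\infty\le K$, shows that whp
$$
\begin{gathered}
\|P(XU)\|_\infty+\|P_j(XU)\|_\infty+\|P_jZ\|_\infty+\|D\|_\infty\lesssim r,\\
\|\hat\Sigma-\Sigma\|_{\max}\lesssim K_1r,\qquad\|\bar\Sigma-\Sigma\|_{\max}\lesssim K_1\bar r,\qquad\|\bar\Sigma\Omega-I\|_{\max}\lesssim K\bar r.
\end{gathered}\tag{S.6}
$$

The last lemma bounds the noise in the third fit. Write $V_k=B_{\cdot k}^\top Z$ and $R_k=X_kU-V_k$, so that $\mathrm E(R_kZ)=0$.

**Lemma S.3.** *If $s_B\ge1$, then whp $\max_k\|P_j(R_k\hat Z^j)\|_\infty\lesssim K_1(r+\omega c_n)$.*

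*Proof.* Condition on the other fold, so that $h=\hat m^{-j}-m$ is fixed with $\|h\|_{L_2}\lesssim c_n$. Since $V_k$ is a projection,
$$
\kappa^2\|B_{\cdot k}\|_2^2\le\mathrm EV_k^2\le\mathrm E(X_kU)^2\lesssim1.
$$
Hence $\|B_{\cdot k}\|_1\lesssim\sqrt{s_B}$ and $|V_k|\lesssim K_1\sqrt{s_B}=o(1/r)$. We treat the three terms of
$$
\hat Z^j=Z+Xh-P_j(Z+Xh).\tag{S.7}
$$

For the first, case (a) applies to $X_kUZ_l/K_1$ and case (b) to $V_kZ_l/K_1$. So $\max_{k,l}|P_j(R_kZ_l)|\lesssim K_1r$ whp.

For the third, (S.6) gives $\max_k|P_jR_k|\lesssim r\sqrt{s_B}\to0$ and $\|P_j(Z+Xh)\|_\infty=O_p(r+K_1c_n)$. Their product is $o_p\{K_1(r+c_n)\}$.

The second contributes at most $K_1(P_j|V_kh|+P_j|X_kW|)$, where $W=|Uh|$. Apply Lemma S.2 to $|V_kh|$ with $G=1$ and $H=r\max_kV_k^2h^2$, whose mean is $O(rK_1^2s_Bc_n^2)=o(r)$. Apply it to $|X_kW|$ with (S.5). In both applications $\mathrm E(|\xi|e^G)\lesssim c_n$, by Cauchy–Schwarz and (S.4). Thus whp
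$$
\max_k\,(P_j|V_kh|+P_j|X_kW|)\lesssim r+c_n+P_j\min(rW^2,K_1W).
$$
Hölder's inequality gives $\|W\|_{L_{1+\alpha}}\lesssim c_n$ for $\alpha=\delta/(4+\delta)$. By the weak law, the last term is therefore always $\lesssim K_1c_n$ whp. If $h$ is bounded, it is $\lesssim rP_jU^2\lesssim r$ whp. Finally, its mean is at most
$$
r^\alpha K_1^{1-\alpha}\,\mathrm EW^{1+\alpha}\lesssim c_n\{K_1^4(rc_n)^\delta\}^{1/(4+\delta)},
$$
which is $o(c_n)$ under the first condition in (6). ∎

## S.2 Proof of Theorem 1

We work on the events obtained above. All bounds are simultaneous in $k$.

**Step 1: the Dantzig selector.** Let $u=\hat\theta_D-\theta^*$, let $S$ be the support of $\theta^*$, and put $x^2=u^\top\hat\Sigma u$. By (S.6), $\theta^*$ is feasible. Hence $\|u_{S^c}\|_1\le\|u_S\|_1$ and $\|\hat\Sigma u\|_\infty\le2\lambda_D$, which give (S.1) with $\lambda=4\lambda_D$ and $t=0$.

In part (ii) we have $sK_1r\to0$, so (S.3) supplies (S.2) with an admissible $\rho$. In general, the quoted restricted eigenvalue bound supplies it with $\rho=0$ and $\kappa/2$ in place of $\kappa$. Lemma S.1 yields
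$$
\|\hat\theta_D-\theta^*\|_1\lesssim K_1sr,\qquad\|\hat U-U\|_{P_j}\lesssim x\lesssim K_1\sqrt s\,r.\tag{S.8}
$$

**Step 2: the node-wise lasso.** Let $w^\top$ be row $k$ of $\hat\Omega$ and $u=w-\Omega e_k$. Let $S$ be the support of $\Omega e_k$, which contains $k$. The optimality conditions for $\hat\gamma_k$ and comparison with $\gamma=0$ give
$$
0<\hat\tau_k^2=\bar P(X_k-X^\top\hat\gamma_k)^2+\lambda_k\|\hat\gamma_k\|_1\le\bar\Sigma_{kk}\lesssim1.
$$
Put $\lambda=\lambda_kw_k=\lambda_k/\hat\tau_k^2\gtrsim\lambda_k$ and $z=e_k-\bar\Sigma w$. Then $z_k=0$, and the optimality conditions say that $|z_l|\le\lambda$ and $z_lw_l=\lambda|w_l|$ for $l\ne k$. Therefore
$$
x^2:=u^\top\bar\Sigma u=u^\top(I-\bar\Sigma\Omega)e_k-u^\top z\le\frac\lambda2\|u\|_1+\lambda(\|u_S\|_1-\|u_{S^c}\|_1),
$$
by (S.6). Since $s_\Omega K_1\bar r\to0$, (S.3) supplies (S.2). Lemma S.1 gives
$$
\|u\|_1\lesssim s_\Omega\lambda_kw_k\le s_\Omega\lambda_k(\kappa^{-2}+\|u\|_1).
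$$
As $s_\Omega\lambda_k\to0$, we conclude that
$$
\|\hat\Omega-\Omega\|_\infty\lesssim K_1L_\Omega s_\Omega\bar r\to0,\qquad\|\hat\Omega\|_\infty\lesssim L_\Omega.\tag{S.9}
$$

**Step 3: the control variate.** If $s_B=0$, then $\hat B=B=0$ and (S.10) below is trivial. Otherwise write $h=\hat m^{-j}-m$, $\beta=B_{\cdot k}$ and $u=\hat B^j_{\cdot k}-\beta$. Let $S$ be the support of $\beta$, and put $x=\|u^\top\hat Z^j\|_{P_j}$. Comparing the objective at $\beta+u$ and at $\beta$ gives
$$
x^2\le2P_j\{(X_k\hat U-\beta^\top\hat Z^j)\,u^\top\hat Z^j\}+\tilde\lambda(\|u_S\|_1-\|u_{S^c}\|_1).
$$
By (S.7),
$$
X_k\hat U-\beta^\top\hat Z^j=R_k+\{X_k(\hat U-U)-\beta^\top Xh\}+\text{constant}.
$$
The constant contributes nothing, because $P_j\hat Z^j=0$. Lemma S.3 gives $\|P_j(R_k\hat Z^j)\|_\infty\le\tilde\lambda/4$. Applying Cauchy–Schwarz to the term in braces, we obtain (S.1) with $\lambda=\tilde\lambda$ and
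$$
t=K_1\|\hat U-U\|_{P_j}+K_1L_B\|h\|_{P_j}=O_p(t_n).
$$

Case (b), applied to $Z_kZ_l/K_1$, gives $\|P_j(ZZ^\top)-F\|_{\max}\lesssim K_1r$. By (S.3), (S.7) and the triangle inequality, (S.2) holds with
$$
\rho=\|P_j(ZZ^\top)-F\|_{\max}^{1/2}+K_1\|h\|_{P_j}+\|P_jZ\|_\infty=O_p\big(\sqrt{K_1r}+K_1c_n+r\big).
$$
By (A4), $s_B\rho^2=o_p(1)$. Neither $t$ nor $\rho$ depends on $k$, and $t_n\le\sqrt{s_B}\,\tilde\lambda$. Lemma S.1 therefore gives
$$
\max_k\|\hat B_{\cdot k}-B_{\cdot k}\|_1=O_p(s_B\tilde\lambda).
$$

Up to a rounding error $O(K_1/n)$ in each coordinate, $\hat D-D$ is the average over $j$ of $(P_j-\bar P_j)(Xh)$. Nemirovski's inequality, conditionally on the other fold, gives $\|\hat D-D\|_\infty=O_p\{K_1r(r+c_n)\}$. Thus $\|\hat D\|_\infty=O_p(r)$ and $L_B\|\hat D-D\|_\infty=O_p(rt_n)$, so
$$
\|\hat B^\top\hat D-B^\top D\|_\infty\le\|(\hat B-B)^\top\hat D\|_\infty+L_B\|\hat D-D\|_\infty=O_p(rs_B\tilde\lambda).\tag{S.10}
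$$

**Step 4: the expansion.** Insert (S.6) and (S.8)–(S.10) in (4), and use $\|P(X\hat U)\|_\infty\le\lambda_D$. The three terms have sup norms of order
$$
L_\Omega K_1^2sr^2,\qquad K_1L_\Omega s_\Omega\bar r\,(K_1+L_B)r,\qquad L_\Omega rs_B\tilde\lambda
$$
in probability. Hence $v^\top\Delta=O_p(\delta_n)$. Moreover $\delta_n\lesssim\bar\delta_n^+$, because $\omega\lesssim K_1$ and
$$
s_B\tilde\lambda\lesssim K_1s_B(r+\omega c_n)+K_1s_B^{1/2}L_B(r+c_n)+K_1^2(ss_B)^{1/2}r.
$$
This proves (i).

**Step 5: the normal limit.** Put $\xi=v^\top\Omega XU$ and $\zeta=v^\top\Omega B^\top Z$. Both are centered, and $\mathrm E(\xi\zeta)=\mathrm E\zeta^2$ by projection. The leading term in (i), multiplied by $\sqrt n$, is
$$
n^{-1/2}\Big\{\sum_{i\le n}(\xi_i-\psi\pi\zeta_i)+\sum_{i>n}\psi(1-\pi)\zeta_i\Big\}.
$$
The summands are independent. Since $N(1-\pi)/n=\pi$, the variance is
$$
\mathrm E\xi^2-\pi(2\psi-\psi^2)\mathrm E\zeta^2=v^\top\Omega\Gamma_\psi\Omega v.
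$$
The absolute moments of order $2+\delta$ sum to at most a constant times
$$
n^{-\delta/2}\big(\mathrm E|\xi|^{2+\delta}+\pi\mathrm E|\zeta|^{2+\delta}\big)\lesssim n^{-\delta/2}(\|v\|_1L_\Omega K_1)^{2+\delta}(1+\pi L_B^{2+\delta}).
$$
By (7) and the variance lower bound, Lyapunov's theorem applies. The remainder is negligible by hypothesis, which proves (ii). ∎

## S.3 Proof of Proposition 1

**The model.** Let $n$ be even, and put
$$
b=\lceil\log n\rceil,\qquad c_n=(\log n)^{-5/4},\qquad p=3+b+n^2,\qquad N=n^8.
$$
Split $\{4,\dots,p\}$ into a set $S$ of size $b$ and a set $J$ of size $n^2$. Let $\phi\in\mathbb R^p$ equal $1$ on $S$, $2$ on $J$ and $0$ elsewhere. Let $\beta$ equal $1/b$ on $S$ and $0$ elsewhere.

Take independent uniform signs $X_1,X_2,X_3,W,\epsilon/\sigma$ and $\chi_4,\dots,\chi_p$, where $\sigma>0$ is a small constant. With $g=X_2X_3$, define
$$
X_l=\phi_lW+\frac{1+g}{\sqrt2}\chi_l\quad(l\ge4),\qquad Y=X_1(\beta^\top X+g)+\epsilon.
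$$
Set $m=1$ and $\hat m^{-j}=1+c_n$.

**The hypotheses.** Here $Z=X$ and $F=\Sigma=I+\phi\phi^\top$, so $\Omega=I-\phi\phi^\top/(1+\|\phi\|_2^2)$. The sub-Gaussian norm of $w^\top X$ is $\lesssim\|w\|_2+|\phi^\top w|\lesssim(w^\top\Sigma w)^{1/2}$. Direct computation gives
$$
\theta^*=0,\qquad B=\beta e_1^\top+e_1(\beta+\phi)^\top,\qquad R_1=g+X_1\epsilon.
$$
So the assumptions hold with $\kappa=1$, $K_1=4$, $L_\Omega=3$, $L_B=2$, $s=0$, $s_B=b$ and $s_\Omega\le p$. For $v=e_1$ and $\psi=1$, the variance is bounded and at least $\mathrm ER_1^2\ge1$. Conditions (6) and (7) hold, and $\sqrt n\,\bar\delta_n\asymp(\log n)^{-1/4}\to0$.

**Reduction to one fold.** The factor $1+c_n$ cancels from $\hat B^\top\hat D$ once the penalty is rescaled. We may therefore compute with $\hat m^{-j}=1$, $\hat D=D$ and penalty $\lambda=\tilde\lambda/(1+c_n)\asymp c_n$.

Whp $\hat\theta_D=0$. Let $\beta+u^j$ be the first column of $\hat B^j$ computed with $\hat\theta_D=0$, which depends on fold $j$ only. Step 3 applies with $t=0$, so whp every column has $\ell_1$ error at most $4b\lambda\to0$. By (4) and (S.9),
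$$
\Delta_1=-\tfrac12(u^1+u^2)^\top D+o_p(n^{-1/2})=-\tfrac14\sum_{j=1}^2(u^j)^\top P_jX+o_p(n^{-1/2}).\tag{S.11}
$$
For the second equality, $\|\bar PX\|_\infty=O_p(\bar r)$, and given fold $j$ the variable $(u^j)^\top P_{3-j}X$ is centered with variance $O(\|u^j\|_1^2/n)$.

**The lasso objective.** For $l\ge4$ we have $gX_l-X_l=\phi_l(g-1)W$. Hence $\|P_j(gX)-P_jX\|_\infty=O_p(n^{-1/2})=o_p(r)$. Hoeffding's inequality gives $\|P_j(X_1\epsilon X)\|_\infty\le C\sigma r$ whp, with $C$ absolute. It also shows that the sample covariance is entrywise within $O_p(r)$ of $\Sigma$.

Uniformly over $\|u\|_1\le4b\lambda$, the objective at $\beta+u$ is therefore within $\{C'\sigma+o_p(1)\}b\lambda r$ of
$$
\text{constant}+Q(u)-2u^\top P_jX,\qquad Q(u)=\|u\|_2^2+(\phi^\top u)^2+\lambda\|\beta+u\|_1,\tag{S.12}
$$
where $C'$ is absolute.

Put $y=\sum_{l\in S}u_l$ and $z=\phi^\top u$. Then $\|u\|_2^2\ge y^2/b$ and $\|\beta+u\|_1\ge1+(y+z)/2$. Completing two squares gives, for every $u$,
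$$
Q(u)\ge Q_0:=\lambda-(b+1)\lambda^2/16.
$$

**A competitor.** Let $u'$ equal $-\lambda/4$ on $S$, equal $(b-1)\lambda/(8n)$ at the $n$ indices $l\in J$ with the largest $P_jX_l$, and vanish elsewhere. Then $\|u'\|_1\le4b\lambda$ and, for large $n$,
$$
Q(u')=Q_0+\frac{(b-1)^2\lambda^2}{64n}=Q_0+o(b\lambda r).
$$

Condition on the values of $g$ and $W$ in fold $j$. Let $\nu$ count the points with $g=1$, so that $\nu/n\to1/4$ in probability. For $l\in J$, the variables $P_jX_l-2P_jW$ are independent, and each is $2\sqrt2/n$ times a sum of $\nu$ independent signs. The probability that such a sum exceeds $\tau\sqrt\nu$ is asymptotic to the standard normal tail at $\tau$ when $\tau\to\infty$ and $\tau=o(\nu^{1/6})$ (Feller 1968, Section VII.6).

For $\tau=\sqrt{\log n}$ this probability is $n^{-1/2+o(1)}$, so whp at least $n$ of the $n^2$ indices exceed that level. Since $r\sim\sqrt{2\log n/n}$ and $P_jW=o_p(r)$, these indices have $P_jX_l\ge r/2$ whp. The set $S$ contributes only $O_p(b\lambda n^{-1/2})$ to $(u')^\top P_jX$. Thus $(u')^\top P_jX\ge b\lambda r/20$ whp.

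**Conclusion.** The objective at $u^j$ is no larger than at $u'$, while $Q(u^j)\ge Q_0$. For $\sigma$ small enough, (S.12) then gives $(u^j)^\top P_jX\ge b\lambda r/40$ whp. Since $\sqrt n\,b\lambda r\asymp(\log n)^{1/4}$, (S.11) shows that $\sqrt n\,\Delta_1\to-\infty$ in probability. The first coordinate of the leading term in (3) is $O_p(n^{-1/2})$. Hence the statistic in (8) tends to $-\infty$, and the expansion with remainder (1) fails as well. ∎
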